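\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{lrone}{Assumption LR1}
\newtheorem*{lrtwo}{Assumption LR2}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fY}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcolumntype{Q}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Short Pathwise Proof of Almost Sure Convergence Rates and
Concentration of Stochastic Approximation with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the almost sure convergence rate and the
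maximal concentration bound of Qian, Xie, Liu, and Zhang for contractive
stochastic approximation with Markovian noise. Both follow from one induction
along the sample path, and the only probabilistic theorem used is the
Azuma--Hoeffding inequality. The main step is to freeze the iterate over a
window and to divide the noise by one plus the size of the frozen error. The
resulting noise is bounded, so it can be controlled before anything is known
about stability. The proof needs no additional assumption and strengthens both
conclusions. It applies in particular to $Q$-learning and off-policy temporal
difference learning.
\end{abstract}

\section{Introduction}

Many reinforcement learning (RL) algorithms, among them $Q$-learning and
temporal difference (TD) learning, are instances of the stochastic
approximation recursion
\begin{equation}
  \label{eq sa}\tag{SA}
  w_{t+1}=w_t+\alpha_t\bigl(H(w_t,Y_{t+1})-w_t\bigr).
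\end{equation}
The initial point $w_0\in\R^d$ is deterministic, $\{\alpha_t\}$ are learning
rates, $\{Y_t\}$ is a Markov chain on a space $\fY$, and
$H:\R^d\times\fY\to\R^d$ is measurable. When the stationary average of $H$ is a
contraction, \citet{qian} prove an almost sure convergence rate and a
concentration bound that holds at all times simultaneously.

A proof has to overcome three obstacles. The contraction norm need not be
smooth, the noise is not a martingale difference, and the noise grows with the
iterates, which may have no uniform deterministic bound. Existing proofs use a
separate construction for each obstacle (Table~\ref{tbl}).

\begin{table}[ht]
\centering\small
\begin{tabular}{Q{2.5cm}|Q{2.2cm}|Q{2.9cm}|Q{2.9cm}|Q{3.5cm}}
\hline
 & Result & Nonsmooth norm & Markovian noise & Unbounded iterates\\\hline
\citet{qian} & a.s.\ rate, concentration & Moreau envelope & skeleton iterates
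 & almost supermartingale; exponential supermartingales with bootstrapping\\\hline
\citet{poisson} & a.s.\ rate & Moreau envelope & Poisson-corrected drift
 & almost supermartingale\\\hline
\citet{agrawal} & concentration & smooth Lyapunov function
 & Poisson-corrected exponential moment & auxiliary projected algorithm\\\hline
\citet{chandak} & concentration & auxiliary iterates & not covered
 & truncated noise and probabilistic induction\\\hline
This paper & a.s.\ rate, concentration & triangle inequality
 & Hoeffding bound at a frozen iterate & division by $1+\norm{w_n-w_*}$\\\hline
\end{tabular}
\caption{\label{tbl}Tools used in the closest proofs. The settings differ, as
explained in Section~\ref{sec related}.}
\end{table}

\paragraph{Contributions.}
We prove both main theorems of \citet{qian} from two short lemmas and one
induction. The same proof gives more. \textbf{(1)} For learning rates of order
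$t^{-\nu}$, the almost sure exponent improves from $\frac32\nu-1$ to $\nu$ when
$\nu<1$, the restriction $\nu>\frac23$ disappears, and the rate at $\nu=1$
becomes polynomial. \textbf{(2)} In the concentration bound, the
problem-dependent power of $\ln(1/\delta)$ can be replaced by any positive
number.

\paragraph{Technical Innovation.}
We separate the probability from the dynamics. On a window starting at time $n$,
we evaluate the noise at $w_n$ and divide it by $1+\norm{w_n-w_*}$, where $w_*$
is the fixed point. The quotient is bounded however large $w_n$ is. A Hoeffding
bound and a union bound then show that its partial sums are small on every
window after a random time $\tau$ with a light tail. The rest is deterministic.
Before $\tau$ we use the worst-case growth of the iterates. After $\tau$, a bound
$\norm{w_n-w_*}\le Kr_n$, with $r_n$ the desired rate, passes from one window to
the next \emph{for every $K\ge1$}. So $K$ can be chosen after the sample path is
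seen, and stability comes out of the same induction as the rate.

\paragraph{Notations.}
The letters $C$ and $c$ denote positive deterministic constants that may change
between occurrences. They may depend on the problem data and on the rate being
proved, but never on time indices, on deviation levels, or on $\delta$. We write
$\Gamma_t\doteq\sum_{k=0}^{t-1}\alpha_k$ and
$\fF_t\doteq\sigma(Y_1,\dots,Y_t)$.

\section{Main Results}

The assumptions are those of \citet{qian}, except that LR1 allows a wider range
of $\nu$.

\begin{assumption}\label{a mix}
The chain $\{Y_t\}$, with kernel $P$, has a unique stationary distribution
$d_\fY$. For some $C_{\mathrm{mix}}<\infty$ and $\varrho\in[0,1)$,
\[
  \int_\fY\bigl|P^n(y,\mathrm dy')-d_\fY(\mathrm dy')\bigr|
  \le C_{\mathrm{mix}}\varrho^n\qquad\text{for all }y\in\fY,\ n\ge1.
\]
\end{assumption}

\begin{assumption}\label{a con}
For some norm $\norm{\cdot}$ and some $\kappa\in[0,1)$, the map
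$h(w)\doteq\E_{y\sim d_\fY}[H(w,y)]$ satisfies
$\norm{h(w)-h(w')}\le\kappa\norm{w-w'}$ for all $w,w'$. Its fixed point is
denoted by $w_*$.
\end{assumption}

\begin{assumption}\label{a lip}
The maps $H(\cdot,y)$, $y\in\fY$, have a common finite Lipschitz constant, and
$\sup_y\norm{H(0,y)}<\infty$.
\end{assumption}

\begin{lrone}
$\alpha_t=C_\alpha/(t+3)^\nu$, where $C_\alpha>0$ and $\nu\in(0,1]$.
\end{lrone}

\begin{lrtwo}
$\alpha_t=C_\alpha/\bigl((t+3)\ln^\omega(t+3)\bigr)$, where $C_\alpha>0$ and
$\omega\in(0,1)$. In this case we put $\nu\doteq1$ and
$s(t)\doteq\ln^{1-\omega}(t+1)/(1-\omega)$.
\end{lrtwo}

\begin{theorem}[Almost Sure Convergence Rates]\label{thm as}
Suppose Assumptions~\ref{a mix}--\ref{a lip} and LR1 hold. Take
$0<\zeta<\nu$ if $\nu<1$, and $0<\zeta<\min\{1,2(1-\kappa)C_\alpha\}$ if
$\nu=1$. Then the iterates of~\eqref{eq sa} satisfy
\[
  \lim_{t\to\infty}t^\zeta\norm{w_t-w_*}^2=0\quad\text{a.s.}
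\]
\end{theorem}

Section~\ref{sec proofs} contains the proof. For $\nu\in(\frac23,1)$,
\citet{qian} obtain this limit when $\zeta<\frac32\nu-1$, which is a smaller
range. For $\nu=1$ they obtain it with $t^\zeta$ replaced by
$\exp(\zeta'\ln^{1/(1+\beta_1)}t)$, where $\zeta'\in(0,1)$ and $\beta_1>0$. That
factor grows more slowly than every positive power of $t$. So
Theorem~\ref{thm as} contains their almost sure theorem for every $C_\alpha>0$.

\begin{theorem}[Concentration]\label{thm conc}
Suppose Assumptions~\ref{a mix}--\ref{a lip} and LR2 hold. Take
$0<\theta<2(1-\kappa)C_\alpha$ and $q>0$. There is a constant $C$ such that, for
every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
  \norm{w_t-w_*}^2\le C\,e^{-\theta s(t)}\bigl[1+\ln(1/\delta)\bigr]^{q}
  \qquad\text{for all }t\ge0.
\]
\end{theorem}

This is also proved in Section~\ref{sec proofs}. The concentration theorem of
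\citet{qian} gives the bound $Ce^{-s(t)}[\ln(1/\delta)+C'+s(t)]^{m}$ for some
constant $C'$ and integer $m$, provided that $C_\alpha\ge\bar C_\alpha$. Their
threshold $\bar C_\alpha$ is at least $2/(1-\kappa)$. Taking $\theta=q=1$
recovers that theorem with $m=C'=1$ and $\bar C_\alpha=1/(1-\kappa)$. It also
recovers their two corollaries, through the following statement with $\theta=1$.

\begin{corollary}[Almost Sure and $L^{2p}$ Rates under LR2]\label{cor lp}
In the setting of Theorem~\ref{thm conc}, the random variable
$X\doteq\sup_{t\ge0}e^{\theta s(t)}\norm{w_t-w_*}^2$ has finite moments of all
orders. Hence $\norm{w_t-w_*}^2=O(e^{-\theta s(t)})$ a.s., and
$\E\norm{w_t-w_*}^{2p}=O(e^{-p\theta s(t)})$ for every $p\ge1$.
\end{corollary}

See Appendix~\ref{app cor} for the proof.

\paragraph{Sharpness and limitations.}
\citet{qian} give a noise-free example under LR2 with $\kappa=\frac12$,
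$C_\alpha=5$, and squared error of order $e^{-5s(t)}$. So $\theta$ cannot exceed
$2(1-\kappa)C_\alpha$ in general. We do not treat the endpoints of the ranges of
$\zeta$ and $\theta$, and we do not track how the constants depend on $d$,
$\kappa$, or $\varrho$.

\section{Reinforcement Learning Applications}

Consider a finite Markov decision process with reward function $R$ and discount
factor $\gamma\in[0,1)$, run under a behavior policy $\mu$. Let
$Y_{t+1}=(S_t,A_t,S_{t+1})$ be the observed transition. Assume that this chain is
irreducible and aperiodic and that every state has positive stationary
probability. In both algorithms below, $H(w,(s,a,s'))$ is the vector $w$ with one
coordinate overwritten.

\paragraph{$Q$-learning.}
Coordinate $(s,a)$ is overwritten by $R(s,a)+\gamma\max_{a'}w(s',a')$. We assume
that $\mu(a|s)>0$ for all $s,a$.

\paragraph{Off-policy TD.}
For a target policy $\pi$, coordinate $s$ is overwritten by
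$\frac{\pi(a|s)}{\mu(a|s)}\bigl(R(s,a)+\gamma w(s')\bigr)$. We assume that
$\mu(a|s)>0$ whenever $\pi(a|s)>0$.

\begin{corollary}
Theorem~\ref{thm as} (under LR1) and Theorem~\ref{thm conc} (under LR2) apply to
both algorithms in the norm $\norm{\cdot}_\infty$. The limit $w_*$ is the optimal
action value function for $Q$-learning and the value function of $\pi$ for
off-policy TD.
\end{corollary}

\begin{proof}
We check the assumptions as \citet{qian} do. A finite irreducible aperiodic
chain satisfies Assumption~\ref{a mix}. There are finitely many maps
$H(\cdot,y)$, each Lipschitz, which gives Assumption~\ref{a lip}. Averaging gives
$h(w)=(I-D)w+D\mathcal Tw$. Here $\mathcal T$ is the relevant Bellman operator, a
$\gamma$-contraction in $\norm{\cdot}_\infty$, and $D$ is diagonal, with
$D_{ii}>0$ the stationary probability of updating coordinate $i$. So $h$ has the
same fixed point as $\mathcal T$, and Assumption~\ref{a con} holds with
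$\kappa=1-(1-\gamma)\min_iD_{ii}$.
\end{proof}

\section{Related Works}\label{sec related}

\paragraph{Almost Sure Convergence Rates.}
The most direct earlier proof that we know for this setting is that of
\citet{poisson}. They smooth the norm by a Moreau envelope, correct the envelope
by a solution of the Poisson equation, shift the result to make it nonnegative,
and invoke a rate theorem for almost supermartingales. They obtain
$\zeta<2\nu-1$ for $\nu\in(\frac12,1)$, and the range of Theorem~\ref{thm as}
for $\nu=1$. Their hypothesis on the chain is regularity of the Poisson
solution, which is weaker than Assumption~\ref{a mix}. Their argument does not
address concentration.

\paragraph{High Probability Concentration Bounds.}
\citet{qian} apply the bootstrapping method of \citet{chen} to a subsequence of
the iterates. Each round costs one power of $\ln(1/\delta)$. \citet{agrawal}
treat power-law learning rates for finite-state chains, allowing additional
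martingale noise and more general mean dynamics. Under conditions on the
learning rate parameters, their bounds decay like $t^{-\nu}$ up to logarithms.
The exponent $\nu$ in Theorem~\ref{thm as} is therefore not new for finite
chains. The heavy-tail examples of \citet{chen} and \citet{agrawal} concern
power-law learning rates. They do not conflict with Theorem~\ref{thm conc},
because under LR2 even the worst-case growth of the iterates is subpolynomial.

\citet{chandak} is closest to this paper in aim. That work also avoids the Moreau
envelope and bootstrapping, and relies on the triangle and Azuma--Hoeffding
inequalities. It introduces an averaged noise sequence and auxiliary iterates,
truncates the noise on events where the iterates are controlled, and decomposes
by the first time such an event fails. It covers martingale difference noise
with harmonic learning rates, and either the learning rate or the starting time
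of the bound depends on $\delta$. Our proof covers Markovian noise and needs
neither auxiliary iterates nor truncation.

\paragraph{Stochastic Approximation.}
Each of our ingredients has a precedent. Freezing the iterate on windows whose
total learning rate tends to zero is the skeleton idea of \citet{qian}, who
trace it to \citet{bertsekas}. Measuring noise by its largest partial sum over a
window goes back to \citet{kushner}. Rescaling by the size of the iterate at the
start of a window is the stability device of \citet{borkarmeyn}, used with
Markovian noise by \citet{ode}. Combining a worst-case bound on an initial
segment with a high probability analysis afterwards appears in \citet{dalal}.
Lemma~\ref{lem noise} is a weighted form of the inequality of \citet{glynn}, and
its proof is a finite-horizon version of their martingale argument. Our
contribution is to combine these ideas so that a single scale-free induction
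gives both theorems.

\section{Proofs of Theorem~\ref{thm as} and Theorem~\ref{thm conc}}
\label{sec proofs}

Replacing $w_t$ by $w_t-w_*$ and $H(w,y)$ by $H(w+w_*,y)-w_*$ preserves all the
assumptions. So we assume $w_*=0$, and then $\norm{h(w)}\le\kappa\norm{w}$. Put
$G(w,y)\doteq H(w,y)-w$ and $g(w)\doteq h(w)-w$. By Assumption~\ref{a lip} there
is $L\ge1$ such that, for all $w,w',y$,
\begin{equation}\label{eq lip}
  \norm{G(w,y)-G(w',y)}\le L\norm{w-w'},\qquad
  \norm{G(w,y)}\le L(1+\norm{w}).
\end{equation}
Thus $1+\norm{w_{t+1}}\le(1+L\alpha_t)(1+\norm{w_t})$, and on every sample path
\begin{equation}\label{eq crude}
  \norm{w_t}\le(1+\norm{w_0})\,e^{L\Gamma_t}.
\end{equation}

\subsection{Normalized Noise and Window Bounds}

For $1\le n\le t$, define
\[
  Z_{n,t}\doteq\sum_{k=n}^{t-1}\alpha_k\,
  \frac{G(w_n,Y_{k+1})-g(w_n)}{1+\norm{w_n}}.
\]
Each fraction has norm at most $2L$, so this sum obeys a Hoeffding bound with no
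condition on the iterates.

\begin{lemma}\label{lem noise}
For all $1\le n<t$ and $u>0$,
\[
  \Pr\bigl(\norm{Z_{n,t}}>u\bigr)
  \le C\exp\Bigl(-\frac{c\,u^2}{\alpha_n^2\,(t-n)}\Bigr).
\]
\end{lemma}

We prove this in Appendix~\ref{app noise}. The second lemma holds on every
sample path.

\begin{lemma}\label{lem window}
Let $1\le n<n'$, $a\doteq\Gamma_{n'}-\Gamma_n$, and
$z\doteq\max_{n\le t\le n'}\norm{Z_{n,t}}$. If $La\le\frac12$, then for
$n\le t\le n'$,
\[
  \norm{w_t}\le\bigl(1-(1-\kappa)(\Gamma_t-\Gamma_n)+4La^2\bigr)\norm{w_n}
  +2z\,(1+\norm{w_n}).
\]
\end{lemma}

Its proof, in Appendix~\ref{app window}, is an application of the triangle
inequality.

\subsection{The Pathwise Induction}

The next proposition shows that the iterates achieve any rate that is slower
than both the contraction and the decay of the noise.

\begin{proposition}\label{prop main}
Suppose Assumptions~\ref{a mix}--\ref{a lip} and either LR1 or LR2 hold. Let
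$\{r_t\}$ be a deterministic nonincreasing sequence in $(0,1]$. Assume that for
some $\lambda\in(0,1-\kappa)$, some $\zeta\in(0,\nu)$, and all large $t$,
\begin{equation}\label{eq rate}
  r_{t+1}\ge e^{-\lambda\alpha_t}r_t
  \qquad\text{and}\qquad r_t^2\ge(t+3)^{-\zeta}.
\end{equation}
Then there are $\eta>0$ and a random integer $\tau\ge1$ with
$\Pr(\tau>n)\le Ce^{-cn^\eta}$ for all $n$ such that, almost surely,
\[
  \norm{w_t}\le4Kr_t\quad\text{for all }t\ge0,
  \qquad\text{where }K\doteq(1+\norm{w_0})\,e^{L\Gamma_\tau}/r_\tau .
\]
\end{proposition}

\begin{proof}
Fix $\beta\in(\zeta,\nu)$, and put $\eta\doteq\beta-\zeta$ and
$\epsilon\doteq(1-\kappa-\lambda)/8$. To each $n\ge1$ attach the window
$[n,n']$ with $n'\doteq n+\lceil n^\beta\rceil\le2n$. Let $a_n$ and $z_n$ be the
quantities $a$ and $z$ of Lemma~\ref{lem window} for this window. Both learning
rates are decreasing and satisfy $\alpha_{2n}\ge c\alpha_n$ and
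$\alpha_n\le Cn^{-\nu}$, so
\begin{equation}\label{eq an}
  c\,n^\beta\alpha_n\le a_n\le2n^\beta\alpha_n\longrightarrow0.
\end{equation}
Choose a deterministic $n_0\ge1$ such that \eqref{eq rate} holds for
$t\ge n_0$ and $La_n\le\epsilon$ for $n\ge n_0$.

\emph{The time $\tau$.}
Call $n\ge n_0$ \emph{bad} if $z_n>\epsilon a_nr_n$. Apply Lemma~\ref{lem noise}
to the at most $n$ times in $(n,n']$, and then use \eqref{eq an} and
\eqref{eq rate}. This gives
\[
  \Pr(n\text{ is bad})
  \le Cn\exp\Bigl(-\frac{c\,a_n^2r_n^2}{\alpha_n^2n^\beta}\Bigr)
  \le Cn\,e^{-cn^\eta}.
\]
Let $\tau$ be the least $n\ge n_0$ such that no $k\ge n$ is bad. For $n\ge n_0$,
a union bound gives
$\Pr(\tau>n)\le\sum_{k\ge n}Ck\,e^{-ck^\eta}\le Ce^{-cn^\eta/2}$. Enlarging $C$
covers $n<n_0$. In particular, $\tau<\infty$ almost surely.

\emph{The induction.}
Fix a sample path with $\tau<\infty$. For $t\le\tau$, \eqref{eq crude} gives
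$\norm{w_t}\le Kr_\tau\le Kr_t$. Now suppose that $n\ge\tau$ and
$\norm{w_n}\le Kr_n$. Since $K\ge1\ge r_n$, we have $1+\norm{w_n}\le2K$. We also
have $La_n\le\epsilon$ and $z_n\le\epsilon a_nr_n$. So Lemma~\ref{lem window}
yields
\begin{equation}\label{eq step}
  \norm{w_t}\le
  \bigl(1-(1-\kappa)(\Gamma_t-\Gamma_n)+8\epsilon a_n\bigr)Kr_n
  \qquad\text{for }n\le t\le n'.
\end{equation}
At $t=n'$, the choice of $\epsilon$ and \eqref{eq rate} give
\[
  \norm{w_{n'}}\le(1-\lambda a_n)Kr_n\le Ke^{-\lambda a_n}r_n\le Kr_{n'}.
\]
By induction, \eqref{eq step} holds on each of the consecutive windows
$[\tau,\tau'],[\tau',\tau''],\dots$, and these cover all $t\ge\tau$. On any such
window $a_n\le\frac18$, so $r_n\le e^{\lambda a_n}r_t\le2r_t$. Hence
\eqref{eq step} gives $\norm{w_t}\le2Kr_n\le4Kr_t$.
\end{proof}

The time $\tau$ need not be a stopping time. This causes no difficulty, because
no conditional expectation is taken once $\tau$ is defined.

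\subsection{Almost Sure Convergence Rates (Proof of Theorem~\ref{thm as})}

Take $r_t=(t+3)^{-\zeta/2}$, so that
$\ln(r_t/r_{t+1})\le\zeta/(2(t+3))$. If $\nu<1$, this is at most
$\lambda\alpha_t$ for large $t$, whichever $\lambda\in(0,1-\kappa)$ we fix. If
$\nu=1$, it is at most $\lambda\alpha_t$ with
$\lambda=\zeta/(2C_\alpha)<1-\kappa$. Thus \eqref{eq rate} holds, and
Proposition~\ref{prop main} gives $\sup_tt^\zeta\norm{w_t}^2<\infty$ almost
surely. The range of $\zeta$ is open, so applying this with a slightly larger
exponent gives the limit zero. \qed

\subsection{Concentration (Proof of Theorem~\ref{thm conc})}

Take $\lambda=\theta/(2C_\alpha)<1-\kappa$ and $r_t=e^{-\lambda\Gamma_t}$.
Comparison with the integral of $1/(x\ln^\omega x)$ gives
$|\Gamma_t-C_\alpha s(t)|\le C$, and hence $\Gamma_t=o(\ln t)$. So
\eqref{eq rate} holds with $\zeta=\frac12$, and Proposition~\ref{prop main}
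applies. The same two facts about $\Gamma_t$ give
\[
  r_t^2\le Ce^{-\theta s(t)},\qquad
  K^2=(1+\norm{w_0})^2e^{2(L+\lambda)\Gamma_\tau}\le C\tau^{\eta q}.
\]
By the tail bound on $\tau$, we have $\tau^\eta\le C[1+\ln(1/\delta)]$ with
probability at least $1-\delta$. On this event,
$\norm{w_t}^2\le16K^2r_t^2\le Ce^{-\theta s(t)}[1+\ln(1/\delta)]^q$ for all
$t\ge0$. \qed

\section{Conclusion}

The almost sure rate and the maximal concentration bound of \citet{qian} both
come from one pathwise estimate, Proposition~\ref{prop main}. The first uses that
$\tau$ is finite, and the second uses its tail. The Markov property enters only
through Lemma~\ref{lem noise}, so both results hold for any other noise process
that satisfies that lemma.

\appendix

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem noise}}\label{app noise}

We use the Azuma--Hoeffding inequality \citep{hoeffding,azuma}: a real
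martingale $X_0,\dots,X_\ell$ with $|X_{j+1}-X_j|\le b$ satisfies
$\Pr(|X_\ell-X_0|\ge u)\le2\exp(-u^2/(2\ell b^2))$ for all $u>0$.

Fix $n<t$, and let $\xi_k$ be the fraction multiplying $\alpha_k$ in $Z_{n,t}$.
It is $\fF_{k+1}$-measurable, and $\norm{\xi_k}\le2L$. For $n\le j\le k$, the
iterate $w_n$ is $\fF_j$-measurable. So the Markov property, \eqref{eq lip}, and
Assumption~\ref{a mix} give
\[
  \bigl\lVert\E[\xi_k\mid\fF_j]\bigr\rVert
  =\Bigl\lVert\int_\fY\frac{G(w_n,y)}{1+\norm{w_n}}
   \bigl(P^{k+1-j}(Y_j,\mathrm dy)-d_\fY(\mathrm dy)\bigr)\Bigr\rVert
  \le LC_{\mathrm{mix}}\varrho^{k+1-j}.
\]
Consider the martingale
\[
  M_j\doteq\E[Z_{n,t}\mid\fF_j]
  =Z_{n,j}+\sum_{k=j}^{t-1}\alpha_k\E[\xi_k\mid\fF_j],\qquad n\le j\le t.
\]
Since $\alpha_k\le\alpha_n$, the last sum has norm at most $B\alpha_n$, where
$B\doteq LC_{\mathrm{mix}}/(1-\varrho)$. Therefore
\[
  \norm{M_n}\le B\alpha_n,\qquad
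  \norm{M_{j+1}-M_j}\le2(L+B)\alpha_n,\qquad M_t=Z_{n,t}.
\]
If $u\ge2B\alpha_n$, then $\norm{Z_{n,t}}>u$ implies $\norm{M_t-M_n}>u/2$. The
claim follows by applying the Azuma--Hoeffding inequality to each of the $d$
coordinates and using the equivalence of $\norm{\cdot}$ and
$\norm{\cdot}_\infty$. If $u<2B\alpha_n$, the claimed bound is at least one once
$C\ge e^{4cB^2}$. \qed

\subsection{Proof of Lemma~\ref{lem window}}\label{app window}

Let $n\le t\le n'$ and $b\doteq\Gamma_t-\Gamma_n$, so that $0\le b\le a\le1$.
Summing \eqref{eq sa} gives
\begin{equation}\label{eq sum}
  w_t=w_n+b\,g(w_n)+(1+\norm{w_n})Z_{n,t}+\Delta_t,
\end{equation}
where
$\Delta_t\doteq\sum_{k=n}^{t-1}\alpha_k\bigl(G(w_k,Y_{k+1})-G(w_n,Y_{k+1})\bigr)$.
Put $V\doteq\max_{n\le k\le n'}\norm{w_k-w_n}$. By \eqref{eq lip},
$\norm{\Delta_t}\le LaV\le V/2$. Since $\norm{g(w_n)}\le2\norm{w_n}$, taking the
maximum over $t$ in \eqref{eq sum} gives
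\[
  V\le2a\norm{w_n}+z(1+\norm{w_n})+V/2.
\]
Solving for $V$ and using $2La\le1$, we obtain
\[
  \norm{\Delta_t}\le LaV\le4La^2\norm{w_n}+z(1+\norm{w_n}).
\]
Finally,
\[
  \norm{w_n+b\,g(w_n)}=\norm{(1-b)w_n+b\,h(w_n)}
  \le\bigl(1-(1-\kappa)b\bigr)\norm{w_n}.
\]
Inserting the last two bounds into \eqref{eq sum} proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor lp}}\label{app cor}

Theorem~\ref{thm conc} with $q=1$ and $\delta=e^{-u}$ gives
$\Pr(X>C(1+u))\le e^{-u}$ for all $u>0$. So $X$ is almost surely finite and has
finite moments of all orders. Both rates follow from
$\norm{w_t-w_*}^2\le Xe^{-\theta s(t)}$. \qed

\end{document}
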